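# Patterns as digits: equilibrium states of extremely diluted symmetric $Q$-Ising neural networks at low loading

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the extremely diluted symmetric $Q$-Ising network with uniformly distributed patterns recalls a single pattern in equilibrium. At zero loading and temperature, with at least two stored patterns, a Mattis state is a ground state for every gain parameter $b$ if and only if $Q=2$ or $Q=\infty$. For every odd $Q$ and every $k$ smaller than the number of patterns, there is a first-order transition at exactly $b=Q^{-k}/2$, between explicit states recalling $k$ and $k+1$ patterns. The leading patterns enter the local field as the digits of a number written in base $Q$. The phases adjacent to each transition persist at small non-zero loading and temperature. The proofs use no replicas, and they also give a sharp Khinchin-type inequality for all odd $Q$.

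## 1. Introduction

Bollé, Carlucci and Shim [1] derived the replica-symmetric phase diagrams of the extremely diluted symmetric $Q$-Ising network for $Q=3,4,\infty$. As in the fully connected case [2], the equilibrium phase is selected among spin-glass, paramagnetic and Mattis states. A Mattis state has one condensed pattern. For $Q=2$ at zero loading, this restriction is justified by Bessel's inequality. The purpose of this work is to find out for which other $Q$ it is justified, and what the network does otherwise.

It has long been known that the pattern distribution affects the competition between Mattis states and mixtures [3]. The closest earlier work is that of Agliari et al. [4] on binary neurons storing patterns with entries $0,\pm1$. They observed that neurons left blank by one pattern can recall another, which gives geometrically decreasing overlaps. They supported this by mean-field calculations and simulations. Albanese et al. [5] recently studied the same mechanism in three-state networks. For $Q=3$ the states found below are these hierarchical states, and the idea behind them is due to [4].

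Our main concern is general $Q$, where blank entries are rare or absent and the neurons have intermediate levels. We minimize over all mixtures of any number of patterns, with the following results for uniform patterns.

* For odd $Q$ at zero loading, we find all ground states at and near each point $b=Q^{-k}/2$. For $Q=3$ this gives the whole diagram on $0<b\le1/2$. The retrieval state, which [1] finds to be the global minimum on that interval, is so only for $b\ge1/6$.
* For odd $Q$, these phases persist at small loading $\alpha$ and temperature $T$. If $b,T,\sqrt\alpha\le\varepsilon$ and enough patterns are stored, at least $\log_Q(1/\varepsilon)-O(1)$ of them are recalled together.
* For even $Q\ge4$ at zero loading, Mattis states are the ground states at $b=0$, but fail on an interval of $b$. For $Q=2$ and $Q=\infty$ they never fail.

A by-product is the sharp inequality $E|g|\le\frac{\sqrt3}{2}(Eg^2)^{1/2}$ for weighted sums $g$ of independent variables uniform on $\{-K,\dots,K\}$. For continuous uniform variables this is classical (see [7, 9]). Havrilla and Tkocz [6] obtained other sharp moment comparisons for discrete variables, including lower bounds on $E|g|$. We have not found this upper bound in the literature.

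Section 2 defines the model. Section 3 reduces it to a single-site problem and bounds the noise. Section 4 treats odd $Q$ (sections 4.1 and 4.2), and then even $Q$ and $Q=\infty$ (section 4.3). Section 5 contains concluding remarks. Two stability estimates are proved in the appendix.

## 2. The model

There are $N$ neurons with values in
$$\mathcal S_Q=\{-1+2(l-1)/(Q-1):\ l=1,\dots,Q\},\qquad \mathcal S_\infty=[-1,1].$$
The pattern entries $\xi_i^\mu$, $\mu=1,\dots,p$, are independent and uniform on $\mathcal S_Q$, with variance $A$. The connections $c_{ij}$, $i<j$, are independent Bernoulli variables of mean $c/N$. The Hamiltonian and the overlaps are
$$H(\sigma)=-\sum_{i<j}\frac{c_{ij}}{Ac}\sum_\mu\xi_i^\mu\xi_j^\mu\,\sigma_i\sigma_j+b\sum_i\sigma_i^2,\qquad m_\mu=\frac1{AN}\sum_i\xi_i^\mu\sigma_i .$$
We take $b\ge0$ and loading $\alpha=p/c\le1$.

We let $N\to\infty$ at fixed $p$ and $c$. No constant below depends on $p$ or $c$, so the results survive the further limit $c\to\infty$ at fixed $\alpha$ used in [1]. The letter $C$ denotes constants depending only on $Q$, which may change from line to line.

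We say that *equilibrium configurations* have a property if its Gibbs probability tends to one in probability. At $T=0$ we mean that, with probability tending to one, all ground states have it.

## 3. Mean-field theory with several condensed patterns

Let $\xi=(\xi^1,\dots,\xi^p)$ be uniform on $\mathcal S_Q^p$. A *state* is an $\mathcal S_Q$-valued random variable $\sigma$ defined jointly with $\xi$. Write $E$ for the expectation, $\|\cdot\|$ for the $L^2$ norm, and $d(\sigma,\tau)=P(\sigma\ne\tau)$. The overlaps, local field and energy of a state are
$$m_\mu=\frac{E\,\xi^\mu\sigma}{A},\qquad h_\sigma=\sum_\mu m_\mu\xi^\mu,\qquad \mathcal E_b(\sigma)=b\,E\sigma^2-\tfrac12\|h_\sigma\|^2 .$$
Thus $h_\sigma$ is the orthogonal projection of $\sigma$ onto the linear forms in $\xi$. A *Mattis state* has at most one non-zero overlap.

For every linear form $g$,
$$\mathcal E_b(\sigma)=E\big[\tfrac12g^2-g\sigma+b\sigma^2\big]-\tfrac12\|h_\sigma-g\|^2. \tag{1}$$
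Put $f_b(x)=\max_{s\in\mathcal S_Q}(xs-bs^2)$. Then (1) gives
$$\mathcal E_b(\sigma)\ge E\big[\tfrac12h_\sigma^2-f_b(h_\sigma)\big],\qquad \min_\sigma\mathcal E_b=\min_gE\big[\tfrac12g^2-f_b(g)\big]. \tag{2}$$
Taking $g=h_\tau$ in (1) also gives
$$\mathcal E_b(\sigma)-\mathcal E_b(\tau)=E\big[(h_\tau\tau-b\tau^2)-(h_\tau\sigma-b\sigma^2)\big]-\tfrac12\|h_\sigma-h_\tau\|^2. \tag{3}$$

For the rest of this section $Q$ is finite. A configuration defines a state, whose law given $\xi=x$ is the empirical law of the $\sigma_i$ with $\xi_i=x$. Conversely, a function $\tau(\xi)$ defines the configuration $\tau_i=\tau(\xi_i)$. By the law of large numbers, site averages equal the corresponding expectations up to $o(1)$, uniformly in the configuration. Hence
$$H(\sigma)=N\mathcal E_b(\sigma)-Y(\sigma)+o(N), \tag{4}$$
where
$$Y(\sigma)=\frac\alpha{\sqrt p}\sum_{i<j}\Big(c_{ij}-\frac cN\Big)u_{ij}\sigma_i\sigma_j,\qquad u_{ij}=\frac1{A\sqrt p}\sum_\mu\xi_i^\mu\xi_j^\mu .$$
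Let $E_c$ denote the average over the connections.

**Lemma 1.** *With probability tending to one over the patterns, the following holds. If $0<\lambda\le1/\alpha$ and $\sigma,\sigma'\in[-1,1]^N$ differ at $r$ sites, then*
$$E_c\,e^{\lambda(Y(\sigma)-Y(\sigma'))}\le e^{C\lambda^2\alpha r}.$$

*Proof.* We have $\log E_c\,e^{t(c_{ij}-c/N)}\le(c/2N)\,t^2e^{|t|}$. So a pair $\{i,j\}$ contributes at most $2\lambda^2\alpha u_{ij}^2e^{2|u_{ij}|}/N$ to the logarithm. It contributes nothing unless it contains one of the $r$ sites.

Given $\xi_i$, the variable $u_{ij}$ is sub-Gaussian with variance proxy $A^{-2}$. Since $\xi_i$ takes finitely many values, the law of large numbers gives $N^{-1}\sum_ju_{ij}^2e^{2|u_{ij}|}\le C$ for all $i$ simultaneously. ∎

Taking $\lambda=\alpha^{-1/2}$ and a union bound gives $\max|Y|\le C\sqrt\alpha\,N$ with high probability. So $\mathcal E_b$ is the energy per neuron at zero loading.

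We shall use the following criterion. Let $\theta>0$ and $\theta\ge T$, and let the set $\mathcal B$ and the configuration $\tau$ depend only on the patterns. Equilibrium configurations avoid $\mathcal B$ if
$$E_c\sum_{\sigma\in\mathcal B}e^{-(H(\sigma)-H(\tau))/\theta}\to0. \tag{5}$$
Indeed, by Markov's inequality the sum itself tends to zero in probability. Then $H>H(\tau)$ on $\mathcal B$, and for $T>0$ replacing $\theta$ by $T$ only decreases each term.

## 4. Thermodynamic and retrieval properties

### 4.1. Odd $Q$ at zero loading

Let $Q=2K+1$ and $n^\mu=K\xi^\mu$. The $n^\mu$ are uniform on $\{-K,\dots,K\}$, with
$$En^2=\frac{Q^2-1}{12},\qquad E|n|=\frac{Q^2-1}{4Q}.$$

For $k\ge0$, let $\tau_k$ be the sign of the first non-zero entry among $\xi^1,\dots,\xi^k$, and let $\tau_k=0$ if there is none. Define $\tau_k^+$ in the same way, except that $\tau_k^+=\xi^{k+1}$ if there is none. Let $\mathcal T_k$ and $\mathcal T_k^+$ be the families obtained from these two states by permuting the patterns and changing their signs.

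Since $E\,n^j\tau_k=Q^{1-j}E|n|$ for $j\le k$,
$$h_{\tau_k}=3\sum_{j=1}^kQ^{-j}n^j,\qquad h_{\tau_k^+}=h_{\tau_k}+Q^{-k}\xi^{k+1}. \tag{6}$$
So the overlaps of $\tau_k$ are $m_j=3KQ^{-j}$, and the patterns are the balanced base-$Q$ digits of $h_{\tau_k}/3$. In particular $h_{\tau_k}$ has the sign $\tau_k$ and is uniform on $3Q^{-k}\mathbb Z\cap(-\frac32,\frac32)$. This implies
$$P(|h_{\tau_k}|\le t)\le\tfrac23t+Q^{-k}. \tag{7}$$

Put
$$b_k=\tfrac12Q^{-k},\qquad e(b)=-\tfrac38+b-\tfrac12b^2 .$$
From (6),
$$\mathcal E_b(\tau_k)=b(1-Q^{-k})-\tfrac38(1-Q^{-2k}),\qquad \mathcal E_b(\tau_k^+)=\mathcal E_b(\tau_k)+AQ^{-k}(b-b_k). \tag{8}$$
At $b=b_k$ both energies equal $e(b_k)$.

**Theorem 1.** *Let $Q\ge3$ be odd, $k\ge0$ and $p\ge k+1$.*

*(a) The minimum of $\mathcal E_{b_k}$ is $e(b_k)$. The set of minimizers is $\mathcal T_k\cup\mathcal T_k^+$.*

*(b) There is $t_k>0$, independent of $p$, such that the set of minimizers is $\mathcal T_k$ for $b_k<b<b_k+t_k$, and $\mathcal T_k^+$ for $b_k-t_k<b<b_k$. If $Q=3$ and $k\ge1$, it is $\mathcal T_k$ on the whole interval $b_k<b<b_{k-1}$.*

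*(c) We have $\mathcal E_0\ge-3/8$, and $\min\mathcal E_0\to-3/8$ as $p\to\infty$. Equivalently, for all real $a_\mu$,*
$$E\Big|\sum_\mu a_\mu n^\mu\Big|\le\frac{\sqrt3}2\,\Big\|\sum_\mu a_\mu n^\mu\Big\|,$$
*and no smaller constant works for all $p$.*

Thus at $b_k$ one more pattern condenses, and the activity $E\sigma^2$ jumps by $AQ^{-k}$.

The idea of the proof is to average out one pattern and recover the same problem with gain $Qb$. This averaging creates new kinks in $f_b$. We therefore continue the kinks periodically from the start.

Let $\Theta_b$ be uniform on $\{\pm b(2l-1)/K:\ l=1,\dots,K\}$. Then
$$f_b(x)=E(|x|-|\Theta_b|)_+,\qquad E|\Theta_b|=b,\qquad|\Theta_b|\le b(2-1/K).$$
For $0\le b\le\frac12$ and $2\le L\le3$, define
$$F_{b,L}(x)=f_b(x)+2\sum_{j\ge1}E(|x|-jL-\Theta_b)_+,\qquad V_{b,L}(x)=\tfrac12x^2-F_{b,L}(x).$$
The function $F_{b,L}$ is even, convex and non-increasing in $L$. It equals $f_b$ for $|x|\le L-\max|\Theta_b|$. Its second derivative is the measure $2\sum_{j\in\mathbb Z}\mathrm{Law}(jL+\Theta_b)$. Together with evenness, this shows that $F_{b,L}(x)-x^2/L$ has period $L$.

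For a linear form $h$, set
$$\Delta_{b,L}(h)=E\,V_{b,L}(h)-e(b)+\tfrac14(3-L)^2 .$$
Since $F_{b,3}\ge f_b$,
$$E\big[\tfrac12h^2-f_b(h)\big]-e(b)\ge\Delta_{b,3}(h). \tag{9}$$

**Lemma 2.** *There is an absolute constant $\Delta_*>0$ with the following property. Let $0\le b\le1/(2Q)$, $2\le L\le3$, $h=\sum_\mu a_\mu n^\mu$ and $M_\mu=Q|a_\mu|$.*

*(i) Suppose $M=M_\mu\in(2,4)$ for some $\mu$. Put $R=h-a_\mu n^\mu$ and $L'=\min(L,M)$. Then*
$$\Delta_{b,L}(h)\ge\tfrac1{108}(M-3)^2+Q^{-2}\Delta_{Qb,L'}(QR).$$

*(ii) If no $M_\mu$ lies in $(2,4)$, then $\Delta_{b,L}(h)\ge\Delta_*$.*

*Proof.* In this range of $b$ we have $|\Theta_b|\le\frac{2K-1}{2K(2K+1)}\le\min(\frac16,\frac1Q)$.

(i) We claim that for $L'/Q\le a\le2L'/Q$ and every real $r$,
$$E\,F_{b,L'}(an+r)\le Q^{-2}F_{Qb,L'}(Qr)+aE|n|-(1-Q^{-1})\,b. \tag{10}$$
The left side is convex in $a$ and the right side is affine in $a$. It therefore suffices to prove equality at the two endpoints. This is a form of the multiplication theorem for Bernoulli polynomials, which we check directly.

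Because $Q$ is odd, both $n$ and $2n$ are uniform modulo $Q$. So at either endpoint both sides of (10) have, as functions of $r$, the second derivative
$$\frac2Q\sum_{j\in\mathbb Z}\mathrm{Law}(jL'/Q+\Theta_b).$$
Both sides are even in $r$. They agree at $r=0$, because $|\Theta_b|\le|an|\le L'-|\Theta_b|$ for $n\ne0$, which gives $F_{b,L'}(an)=a|n|-b$. This proves (10).

We may apply (10) with $a=M/Q$, since $L'\le M<4\le2L'$. We use $V_{b,L}\ge V_{b,L'}$ and the identities
$$\tfrac12a^2En^2-aE|n|=\tfrac1{24}(1-Q^{-2})\big[(M-3)^2-9\big],$$
$$e(b)-Q^{-2}e(Qb)=(1-Q^{-1})\,b-\tfrac38(1-Q^{-2}).$$
The result is
$$\Delta_{b,L}(h)\ge\frac{1-Q^{-2}}{24}(M-3)^2+Q^{-2}\Delta_{Qb,L'}(QR)+\frac{(3-L)^2}4-\frac{(3-L')^2}{4Q^2}.$$
Now (i) follows from $(3-L')^2\le(3-L)^2+(M-3)^2$ and $\frac1{27}-\frac1{36}=\frac1{108}$.

(ii) Suppose first that some $M_\mu\ge6$. Then $Eh^2\ge3(1-Q^{-2})\ge8/3$. We also have
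$$F_{b,L}(x)\le x^2/L+L/4-b .$$
For $|x|\le L/2$ this follows from $(|x|-t)_+-x^2/L\le L/4-t$, valid for $0\le t\le L/4$. It extends to all $x$ by periodicity. With $y=3-L$ we have $\frac12-\frac1L\ge\frac{1-y}6$, and hence
$$\Delta_{b,L}(h)\ge\frac5{72}-\frac{7y}{36}+\frac{y^2}4\ge\frac{41}{1296}.$$

It remains to treat the case where all $M_\mu\in[0,2]\cup[4,6)$. We use characteristic functions, as is customary for Khinchin inequalities since [8]. Let
$$\varphi(t)=E\cos(2tn)=\frac{\sin Qt}{Q\sin t}.$$
Then
$$E\cos\pi h=\prod_\mu\varphi\Big(\frac{\pi M_\mu}{2Q}\Big)\ge0,\qquad E\cos2\pi h=\prod_\mu\varphi(\pi a_\mu)\ge-\tfrac12. \tag{11}$$
In the first product every factor is non-negative. In the second, every factor lies in $[-\frac12,1]$. Indeed, $\varphi$ is even and $\pi$-periodic, and on $[0,\pi/2]$ it is negative only if $t>\pi/Q$, where $Q\sin t\ge2$.

On $[0,1]$ define
$$w(x)=\tfrac12(1-x)^2-\tfrac18-\frac{\cos\pi x}{2\pi}.$$
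Its derivative $\frac12\sin\pi x-(1-x)$ is negative on $(0,\frac12)$ and positive on $(\frac12,1)$, and $w(\frac12)=0$. Also $w(x)\ge\frac38-\frac1{2\pi}-x>\frac15-x$.

Extend $\tilde w(x)=w(x)-(\frac16-x)_+$ to an even function of period 2. By the above, $\tilde w$ is continuous and non-negative, and it vanishes only on $\mathbb Z+\frac12$.

On $[0,1]$ we have $F_{b,2}(x)=x-b+E(|\Theta_b|-x)_+$. Since $V_{b,2}$ is even and has period 2, it follows that for all $x$
$$V_{b,L}(x)-e(b)\ge V_{b,2}(x)-e(b)\ge\frac{\cos\pi x}{2\pi}+\tilde w(x).$$
The first part of (11) now gives $\Delta_{b,L}(h)\ge E\tilde w(h)$. By the second part, the event $1+\cos2\pi h\ge\frac14$ has probability at least $\frac18$. On this event $\tilde w(h)$ exceeds an absolute positive constant. ∎

At $b_0=\frac12$ we have $e(b_0)=0$ and
$$V_{1/2,L}(x)\ge V_{1/2,2}(x)=\tfrac12\,\mathrm{dist}(x,\mathbb Z/K)^2 .$$
Hence $\Delta_{b_0,L}\ge0$. Lemma 2 then gives
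$$\Delta_{b,L}\ge0\qquad\text{for } b\in\{0,b_0,b_1,\dots\},\quad 2\le L\le3. \tag{12}$$
For $b=b_k$ the induction is on $k$. For $b=0$ it is on the number of non-zero coefficients of $h$.

By (2), (9) and (12), $\min\mathcal E_{b_k}=e(b_k)$ and $\mathcal E_0\ge-3/8$. Keeping the positive terms in Lemma 2 gives two refinements, which are proved in the appendix.

**Lemma 3.** *For each $k\ge0$ there is $\gamma_k>0$ such that, for all $p\ge k+1$ and all states $\sigma$,*
$$\mathcal E_{b_k}(\sigma)-e(b_k)\ge\gamma_k\,d(\sigma,\mathcal T_k\cup\mathcal T_k^+).$$

**Lemma 4.** *For all $p\ge k\ge0$ and every state $\sigma$, there is $\tau\in\mathcal T_k$ with*
$$\Phi(\sigma,\tau):=E|h_\tau||\sigma-\tau|+\|h_\sigma-h_\tau\|^2\le C\big(\mathcal E_0(\sigma)+\tfrac38+Q^{-2k}\big).$$

*Proof of Theorem 1.* Part (a) follows from (8) and Lemma 3.

For (b), take $t_k=\min(\gamma_k,b_k)$ and $0<|b-b_k|<t_k$. Let $\tau$ be the member of $\mathcal T_k\cup\mathcal T_k^+$ nearest to $\sigma$. Since $|E\sigma^2-E\tau^2|\le d(\sigma,\tau)$,
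$$\mathcal E_b(\sigma)-\mathcal E_b(\tau)\ge(\gamma_k-|b-b_k|)\,d(\sigma,\tau).$$
By (8), the family $\mathcal T$ named in (b) has lower energy than the other one, by $AQ^{-k}|b-b_k|$. Distances are at most one, so for some $\gamma=\gamma(Q,b)>0$ and all $\sigma$,
$$\mathcal E_b(\sigma)-\mathcal E_b(\mathcal T)\ge\gamma\,d(\sigma,\mathcal T). \tag{13}$$

For $Q=3$ we have $\mathcal T_{k-1}^+=\mathcal T_k$. So (13) holds with $\mathcal T=\mathcal T_k$ just above $b_k$ and just below $b_{k-1}$. Its left side is affine in $b$, so it holds in between.

For (c), the limit follows from (8). Apply $E[\frac12g^2-|g|]\ge-\frac38$ to all multiples of a linear form $g$. This gives $(E|g|)^2\le\frac34Eg^2$. For $g=h_{\tau_k}$ we have $E|g|=Eg^2=\frac34(1-Q^{-2k})$, so the constant is sharp. ∎

### 4.2. Odd $Q$ at non-zero loading and temperature

We first describe the corner of the phase diagram where $b$, $T$ and $\alpha$ are all small.

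**Theorem 2.** *Let $Q\ge3$ be odd and $0<\varepsilon<1$. Let $k$ be the least integer with $Q^{-k}\le\varepsilon$. Suppose that $p\ge k$ and $b,T,\sqrt\alpha\le\varepsilon$. Then equilibrium configurations satisfy, for some $\tau\in\mathcal T_k$,*
$$d(\sigma,\tau)\le C\varepsilon,\qquad\sum_\mu\big(m_\mu(\sigma)-m_\mu(\tau)\big)^2\le C\varepsilon^2 .$$
*In particular, for $j\le\log_Q(1/\varepsilon)-C$, the $j$th largest of the $|m_\mu|$ is within a factor two of $3KQ^{-j}$.*

*Proof.* Write the constant of Lemma 4 as $1/(2\kappa)$, and let $C_1$ be large. For $\tau\in\mathcal T_k$, let $\mathcal B_\tau$ consist of the configurations that satisfy Lemma 4 with this $\tau$ and have $\Phi>C_1\varepsilon^2$.

On $\mathcal B_\tau$ we have $\mathcal E_0(\sigma)-\mathcal E_0(\tau)\ge2\kappa\Phi-2\varepsilon^2$. Distinct neuron values differ by at least $1/K$, and $b\le\varepsilon$. So (4) gives
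$$\frac{H(\sigma)-H(\tau)}\varepsilon\ge(\kappa C_1-2)\varepsilon N+\sum_{i:\,\sigma_i\ne\tau_i}\Big(\frac{\kappa|h_\tau(\xi_i)|}{K\varepsilon}-1\Big)-\frac{Y(\sigma)-Y(\tau)}\varepsilon-o(N).$$
Apply Lemma 1 with $\lambda=1/\varepsilon$, and sum over all $\sigma$. The left side of (5), with $\theta=\varepsilon$, is at most
$$e^{-(\kappa C_1-2)\varepsilon N+o(N)}\prod_i\Big(1+Ce^{-\kappa|h_\tau(\xi_i)|/(K\varepsilon)}\Big).$$
By (7), the product is at most $e^{C\varepsilon N+o(N)}$. So (5) holds once $C_1=C_1(Q)$ is large enough.

There are finitely many $\tau$. Hence equilibrium configurations have $\Phi(\sigma,\tau)\le C_1\varepsilon^2$ for one of them, which bounds the overlaps. Finally,
$$d(\sigma,\tau)\le P(|h_\tau|\le\varepsilon)+K\Phi/\varepsilon\le C\varepsilon. \qquad∎$$

Next we show that each phase of Theorem 1(b) extends to positive loading.

**Theorem 3.** *Let $Q\ge3$ be odd and $p\ge k+1$. Let $b$ lie in one of the intervals of Theorem 1(b), with family of minimizers $\mathcal T$. There are $\kappa,\gamma,\theta_0>0$, depending only on $Q$ and $b$, such that the following holds whenever $\theta=\max(T,\alpha/\kappa)\le\theta_0$.*

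*(a) Equilibrium configurations differ from some $\tau\in\mathcal T$ on at most a fraction $\delta=e^{-\gamma/(4\theta)}$ of the sites.*

*(b) If also $\alpha\le\kappa T$, then $|m_\nu|\le Cc^{-1/4}$ for every pattern $\nu$ not used by $\tau$.*

*In case (b), exactly $k$ patterns (for $\mathcal T_k$) or $k+1$ patterns (for $\mathcal T_k^+$) are therefore condensed in the limit $c\to\infty$ at fixed $\alpha$.*

*Proof.* (a) Take $\gamma$ from (13). Choose $\kappa\le1$ so small that the exponent in Lemma 1, at $\lambda=1/\theta$, is at most $\gamma r/(4\theta)$.

Let $\mathcal B_\tau$ consist of the configurations whose nearest member of $\mathcal T$ is $\tau$, and which differ from $\tau$ at more than $\delta N$ sites. By (4), (13) and Lemma 1, the left side of (5) is at most
$$e^{-\gamma\delta N/(4\theta)+o(N)}\big(1+Qe^{-\gamma/(2\theta)}\big)^N\le\exp\Big[-\delta N\Big(\frac\gamma{4\theta}-Q\delta\Big)+o(N)\Big].$$
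This tends to zero if $\theta_0$ is small. The overlaps then differ from those of $\tau$ by at most $2\delta/A+o(1)$. For small $\theta_0$, the patterns used by $\tau$ are therefore condensed.

(b) Now $\theta=T$. Fix $\tau$ and a pattern $\nu$ that it does not use. Let $H'$ be the Hamiltonian with pattern $\nu$ removed, and put $X=ANm_\nu$. Then
$$H=H'-\frac{X^2}{2AN}-\frac1{Ac}\sum_{i<j}\Big(c_{ij}-\frac cN\Big)\xi_i^\nu\xi_j^\nu\sigma_i\sigma_j+O(1).$$
The term containing the connections has variance at most $N/(2A^2c)$ and summands bounded by $1/(Ac)$. By Bernstein's inequality and a union bound, with high probability its modulus is at most $CN/\sqrt c$ for all $\sigma$.

Let $\mathcal N$ be the set of configurations within $\delta N$ sites of $\tau$. Let $\langle\cdot\rangle'$ be the Gibbs average for $H'$ conditioned on $\mathcal N$. Both are independent of $\xi^\nu$. The Gibbs probability of $\mathcal N\cap\{|m_\nu|>\eta\}$ is at most
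$$e^{CN/(T\sqrt c)+O(1)}\,\big\langle e^{X^2/(2ATN)}\,\mathbf 1\{|X|>\eta AN\}\big\rangle'. \tag{14}$$

Put $Z=\sum_i\xi_i^\nu(\sigma_i-\tau_i)$. With high probability $|X-Z|=|\sum_i\xi_i^\nu\tau_i|\le\eta AN/2$. On the event in (14) we then have $|Z|\ge\eta AN/2$ and $|X|\le2|Z|$. For small $\theta_0$ we also have $64\delta\le AT$. So the integrand in (14) is at most
$$e^{Z^2/(16\delta N)}\,e^{-\eta^2A^2N/(128\delta)}.$$

As a function of $\xi^\nu$, the variable $Z$ is sub-Gaussian with variance proxy $4\delta N$. The first factor therefore has mean at most $\sqrt2$. Since $\delta\le T$, Markov's inequality shows that (14) tends to zero when $\eta$ is a large enough multiple of $c^{-1/4}$. There are finitely many pairs $(\tau,\nu)$, so (b) follows. ∎

### 4.3. Even $Q$ and $Q=\infty$

We return to zero loading.

**Theorem 4.** *(a) For even $Q$, the minimizers of $\mathcal E_0$ are the states $\pm\mathrm{sign}\,\xi^\mu$. Their energy is $-\frac38Q^2/(Q^2-1)$.*

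*(b) For $Q=2$ and $Q=\infty$, some Mattis state minimizes $\mathcal E_b$ for every $b\ge0$.*

*(c) For even $Q\ge4$ and $p\ge2$, there is an open interval of $b$ on which no Mattis state is a minimizer. For $Q=4$ one can take $19/80<b<5/16$.*

Together with Theorem 1(b) for $k=1$, this answers our question. For $p\ge2$, a Mattis state is a ground state for every $b$ exactly when $Q=2$ or $Q=\infty$.

*Proof.* We use two classical facts, due to Wintner and Khinchin [9]. A sum of independent symmetric unimodal variables is symmetric unimodal. Every symmetric unimodal variable has the law of $\rho U$, where $U$ is uniform on $[-1,1]$ and $\rho\ge0$ is independent of $U$.

(a) Add to each $\xi^\mu$ an independent variable uniform on $[-\frac1{Q-1},\frac1{Q-1}]$. This makes it a continuous uniform variable, and multiplies its variance by $Q^2/(Q^2-1)$. A linear form $g\ne0$ becomes a variable $g'$ distributed as $\rho U$. By Jensen's inequality,
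$$(E|g|)^2\le(E|g'|)^2=\tfrac14(E\rho)^2\le\tfrac34Eg'^2=\frac{3Q^2}{4(Q^2-1)}Eg^2 .$$
Equality forces $\rho$ to be constant, so that $g'$ is uniform. This is impossible if $g$ has two non-zero coefficients, because $g'$ then has a continuous density. With one non-zero coefficient, equality holds. Now apply (2).

(b) For $Q=2$ we have $\mathcal E_b=\mathcal E_0+b$, so (a) applies.

For $Q=\infty$, a linear form $g=\sum_\mu m_\mu\xi^\mu$ has the law of $\rho\,\xi^1$, where $E\rho^2=|m|^2$. The function $f_b(x)$ equals $x^2/(4b)$ for $|x|<2b$, and $|x|-b$ otherwise. It is therefore concave as a function of $x^2$. Hence $Ef_b(g)\le Ef_b(|m|\xi^1)$, and (2) applies.

(c) By (1) and (2), the least Mattis energy is attained by a state $\phi(\xi^1)$ with $\phi:\mathcal S_Q\to\mathcal S_Q$ odd and non-decreasing. There are finitely many such maps.

At $b=0$ the only optimal map is the sign. At $b=\frac12$ the identity is better, since $\mathcal E_{1/2}(\sigma)=\frac12\|\sigma-h_\sigma\|^2$. So there is $b_*\in(0,\frac12)$ at which the sign and some other map $\phi$ are both optimal.

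Put $v=\frac12(1-|\phi(\xi^1)|)$ and
$$\sigma=\tfrac12\big(\mathrm{sign}\,\xi^1+\phi(\xi^1)\big)+v\,\mathrm{sign}\,\xi^2 .$$
This state equals $\mathrm{sign}\,\xi^1$ if $\xi^1\xi^2>0$, and $\phi(\xi^1)$ otherwise. Its activity and first overlap are the averages of those of the two Mattis states. Its second overlap is $E|\xi^1|\,Ev/A$. Therefore
$$\mathcal E_{b_*}(\sigma)-\mathcal E_{b_*}(\mathrm{sign}\,\xi^1)=\frac{\big(E[|\xi^1|v]\big)^2-\big(E|\xi^1|\,Ev\big)^2}{2A}.$$

The function $v\ge0$ is non-increasing in $|\xi^1|$. By Chebyshev's association inequality, the right side is negative unless $v$ is constant.

If $v$ were constant, then $\phi=s\cdot\mathrm{sign}$ with $0<s<1$. The two equal energies would have ratio $s^2$, so both would vanish. They could not then be optimal, because $\mathcal E_{b_*}(\xi^1)=A(b_*-\frac12)<0$. So $\sigma$ beats every Mattis state at $b_*$, and by continuity near $b_*$.

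For $Q=4$ the three maps have energies $b-\frac25$, $\frac59b-\frac5{18}$ and $\frac19b-\frac2{45}$. With $\phi$ the identity, $\sigma$ has energy $\frac79b-\frac{25}{72}$. This is lower than all three for $19/80<b<5/16$. ∎

For $Q=4$, this interval contains the whole range $1/4<b<3/10$ in which [1] finds the retrieval states $m=6/5$ and $m=1$ together. At zero loading, the crossing of their energies is thus not an equilibrium transition.

## 5. Concluding remarks

For uniform patterns at zero loading and temperature, the restriction to Mattis states fails somewhere for every finite $Q\ge3$. The way it fails depends on the parity of $Q$. For even $Q$, one pattern is optimal at $b=0$. For odd $Q$, the network combines more and more patterns as $b\to0$. Its local field becomes uniform on $[-\frac32,\frac32]$, and its energy approaches $-3/8$, whatever the value of $Q$.

Several points remain open. For odd $Q\ge5$ we have determined the ground states only at and near the points $b_k$. For even $Q\ge4$ we have not identified them on the interval where Mattis states fail. At positive loading we have shown that the phases on both sides of $b_k$ survive, but not that the transition between them stays first order. Finally, all our results concern equilibrium at small loading. They do not address the local stability of the retrieval states of [1], or the capacities computed there.

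## Appendix

Here $Q$ is odd. Let $b=0$ or $b=b_k$, and put $D=\mathcal E_b(\sigma)-e(b)$. Suppose that $D<\Delta_*Q^{-2j}$, where $j\le k$ if $b=b_k$.

Starting from (2) and (9), apply Lemma 2 successively $j$ times. Case (ii) cannot occur at step $i\le j$, since it would give $D\ge\Delta_*Q^{-2(i-1)}$. After permuting the patterns and changing their signs, we obtain
$$h_\sigma=\sum_{i\le j}a_in^i+R,\qquad D\ge\frac1{12}\sum_{i\le j}(a_i-3Q^{-i})^2+Q^{-2j}\Delta_{Q^jb,L_j}(Q^jR). \tag{A.1}$$
Here $R$ is a linear form in the remaining patterns, and $L_j=\min(3,Qa_1,\dots,Q^ja_j)$. The last term is non-negative by (12).

We also use $Eg^4\le3(Eg^2)^2$ for linear forms $g$. This holds because $En^4\le3(En^2)^2$.

*Proof of Lemma 3.* Suppose the lemma is false. Then there is a sequence of states, with $p$ allowed to vary, along which $D/d(\sigma,\mathcal T_k\cup\mathcal T_k^+)\to0$. In particular $D\to0$.

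Apply (A.1) with $j=k$, and put $S=Q^kR$. Then $a_i\to3Q^{-i}$, $L_k\to3$ and $EV_{1/2,5/2}(S)\to0$.

The function $V_{1/2,5/2}$ is continuous and non-negative, and it grows quadratically. It vanishes only on $\mathcal S_Q$. Indeed, it dominates $V_{1/2,2}=\frac12\mathrm{dist}(\cdot,\mathbb Z/K)^2$, strictly so for $|x|>1+\frac1{2K}$. Hence $ES^2$ is bounded, and every limit law of $S$ is supported on $\mathcal S_Q$.

Write $S=an^\nu+S'$, where $a$ is a coefficient of largest modulus. Pass to a subsequence along which $a$ converges and $S'$ converges in law. Second moments converge too, by the fourth-moment bound. There are two cases.

* If $a\to0$, the limit of $S$ is Gaussian by the central limit theorem. Being supported on $\mathcal S_Q$, it is zero. So $\|S\|\to0$.
* If $a$ has a non-zero limit, then $an^\nu$ already takes $Q$ values in the limit. The independent summand $S'$ must therefore tend to a constant, which is zero by symmetry. Then $|a|\to1/K$, so $\|S\mp\xi^\nu\|\to0$.

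In both cases (6) gives $\|h_\sigma-h_\tau\|\to0$ for suitable $\tau\in\mathcal T_k\cup\mathcal T_k^+$.

For every value of $\xi$, the function $s\mapsto h_\tau s-b_ks^2$ has the unique maximizer $\tau$ on $\mathcal S_Q$. Indeed, if the first $k$ entries used by $\tau$ vanish, then $h_\tau=2b_k\tau$. Otherwise $|h_\tau|\ge4b_k$ and $\tau=\mathrm{sign}\,h_\tau$. So by (3) there is $\gamma'=\gamma'(Q,k)>0$ with
$$D\ge\gamma'd-\tfrac12\|h_\sigma-h_\tau\|^2,\qquad d=d(\sigma,\tau).$$
It follows that $d\to0$.

By Hölder's inequality and the fourth-moment bound,
$$\|h_\sigma-h_\tau\|^2=E(h_\sigma-h_\tau)(\sigma-\tau)\le3^{1/4}\|h_\sigma-h_\tau\|\cdot2d^{3/4}.$$
Thus $D\ge\gamma'd-2\sqrt3\,d^{3/2}$, which is eventually at least $\gamma'd/2$. This is a contradiction. ∎

*Proof of Lemma 4.* Let $\eta=3/(5Q)$, and fix $0<\kappa<\min(\Delta_*,\eta^2/12)$. Since $\Phi\le6$, we may assume $D\le\kappa$. Let $j\le k$ be the largest integer with $D\le\kappa Q^{-2j}$. Then
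$$Q^{-2j}\le Q^{-2k}+Q^2D/\kappa. \tag{A.2}$$

Apply (A.1), and put $U=\sum_{i\le j}a_in^i$ and $g=h_{\tau_j}$. Then $|a_i-3Q^{-i}|\le\eta Q^{-i}$ and $\|U-g\|^2\le CD$.

If $n^i$ is the first non-zero digit among $n^1,\dots,n^j$, then
$$|g|\ge\tfrac32Q^{-i},\qquad|U-g|\le\eta K\sum_{l\ge i}Q^{-l}=\tfrac3{10}Q^{-i}.$$
So $|U|\ge\frac45|g|$ always, and (7) gives $P(|U|\le t)\le\frac56t+Q^{-j}$. Since $U$ is symmetric, for every real $r$,
$$E|U+r|-E|U|=\int_0^{|r|}P(|U|\le t)\,dt\le\tfrac5{12}r^2+Q^{-j}|r|.$$

By (9) and (12), $E[\frac12U^2-|U|]\ge-\frac38$. Together with (2), this yields
$$Q^{-2j}\ge D\ge\tfrac1{12}\|R\|^2-Q^{-j}\|R\|.$$
Hence $\|R\|\le13Q^{-j}$.

Take $\tau=\tau_k$ in the present labelling. Then $\|h_\tau-g\|\le Q^{-j}$, and (A.2) gives
$$\|h_\sigma-h_\tau\|^2\le C(D+Q^{-2k}).$$
Finally, $h_\tau(\tau-\sigma)=|h_\tau||\sigma-\tau|$ and $\mathcal E_0(\tau)\ge-\frac38$. So (3) gives
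$$E|h_\tau||\sigma-\tau|\le D+\tfrac12\|h_\sigma-h_\tau\|^2. \qquad∎$$
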